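\documentclass[10pt,twocolumn,twoside]{IEEEtran}

\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}

\title{A Short Derivation of the Four-Moment Bound\\on the Fisher Information Measure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The task of bounding the Fisher information $F(\theta)$ of a system by the first four moments of its output is revisited. Stein and Nossek obtained such a bound $S(\theta)$ by optimizing a quadratic test function. Other derivations use orthogonal polynomials or an inverse covariance matrix. We keep the linear test function of the classical two-moment bound and instead subtract a multiple of the squared standardized output from the score. A single scalar covariance inequality then places $F(\theta)$ above a parabola whose maximum is $S(\theta)$. The argument needs no orthogonalization, no matrix algebra and no nonsingularity assumption, and it yields Pearson's inequality instead of relying on it. It also shows when the bound is exact, so that the usual continuous and discrete examples are settled by inspection.
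\end{abstract}

\begin{IEEEkeywords}
Covariance inequality, estimation theory, Fisher information lower bound, kurtosis, score function, skewness.
\end{IEEEkeywords}

\section{Introduction}
Consider a measurement system whose real-valued output $Z$ follows a probability density or mass function $p(z;\theta)$ on the support $\mathcal{Z}$. The parameter $\theta$ lies in an open subset of the real line and is to be estimated from the output. Often $p(z;\theta)$ is unwieldy or unknown, while a few moments of $Z$ are easy to calculate or to measure. One then asks how much information about $\theta$ these moments guarantee.

\subsection{System Model and the Fisher Information Measure}
Let $\mu_1(\theta)$, $\mu_2(\theta)>0$, $\bar{\mu}_3(\theta)$ and $\bar{\mu}_4(\theta)<\infty$ denote the mean, variance, skewness and (non-excess) kurtosis of $Z$. As in \cite{Stein17}, the model is differentiable in $\theta$ and regular, i.e.,
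\begin{align}\label{regularity}
\frac{\partial}{\partial\theta}\int_{\mathcal{Z}} f(z)p(z;\theta)\,{\rm d}z
=\int_{\mathcal{Z}} f(z)\frac{\partial p(z;\theta)}{\partial\theta}\,{\rm d}z,
\end{align}
with sums in place of integrals for discrete outputs. We need \eqref{regularity} only for polynomials $f$ of degree at most two. The choice $f=1$ shows that the score $s=\partial\ln p(Z;\theta)/\partial\theta$ has zero mean. Hence the right-hand side of \eqref{regularity} equals $\cov(s,f(Z))$, and the Fisher information, which limits the accuracy of unbiased estimators \cite{Rao45} \cite{Cram46}, is
\begin{align}
F(\theta)=\E[s^2]=\var(s).
\end{align}
We take $F(\theta)$ to be finite, as otherwise there is nothing to bound.

\subsection{Moment Bounds on the Fisher Information}
For a fixed $\theta$, and with primes denoting derivatives, abbreviate
\begin{align}
a&=\frac{\mu_1'(\theta)}{\sqrt{\mu_2(\theta)}}, & b&=\frac{\mu_2'(\theta)}{\mu_2(\theta)},\notag\\
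c&=\bar{\mu}_3(\theta), & d&=\bar{\mu}_4(\theta)-1.
\end{align}
The classical two-moment bound \cite{Sankaran64} \cite{Stein14} reads
\begin{align}\label{bound:two}
F(\theta)\geq a^2.
\end{align}
It ignores any information carried by the variance. Stein and Nossek \cite[Sec.~II]{Stein17} therefore introduced
\begin{align}
h(\beta)=\frac{(a+\beta b)^2}{D(\beta)},\qquad D(\beta)=1+2\beta c+\beta^2 d.
\end{align}
Their main result is the four-moment bound
\begin{align}\label{bound:four}
F(\theta)\geq S(\theta)=\sup_{\beta:\,D(\beta)\neq0}h(\beta),
\end{align}
together with two supplements. First, if $bc\neq ad$, then $S(\theta)=h(\beta^\star)$ with the unique maximizer
\begin{align}\label{beta:star}
\beta^\star=\frac{ac-b}{bc-ad}.
\end{align}
Second, $D(\beta)$ and $S(\theta)$ are never negative.

Three routes to this bound are available. In \cite{Stein17} the score is correlated with a quadratic test function, the ratio $h(\beta)$ is maximized, and the sign of $D(\beta)$ is deduced from Pearson's inequality \cite{Pear16}. In \cite{Stein15} \cite{Zach16} a matrix bound is derived for any set of statistics with a nonsingular covariance matrix. In \cite{Jarrett84} \cite{Carron11} the score is expanded in orthogonal polynomials and Bessel's inequality is applied, a technique recently used for location models in \cite{Braz26}. Truncated at degree two, this expansion is the shortest earlier derivation known to us. It gives $S(\theta)$ in a closed form that is also familiar from quadratic estimating functions \cite{Crowder87} \cite{Godambe89}.

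\subsection{Contribution and Outline}
All three routes improve \eqref{bound:two} by enlarging the set of test functions. We show that it suffices to shift the score in the one-line proof of \eqref{bound:two}. The contribution is this derivation, as the bound and its closed form are known. Section~\ref{sec:proof} proves \eqref{bound:four} and both supplements, using only \eqref{regularity} and the scalar Cauchy-Schwarz inequality. The later sections collect consequences and are not needed for the proof.

\section{Fisher Information Bound from a Shifted Score}\label{sec:proof}
With $\theta$ held fixed, the standardized output
\begin{align}
X=\frac{Z-\mu_1(\theta)}{\sqrt{\mu_2(\theta)}}
\end{align}
satisfies, by the definition of skewness and kurtosis,
\begin{align}\label{moments}
\var(X)=1,\quad \cov(X^2,X)=c,\quad \var(X^2)=d.
\end{align}

\subsection{Derivation of the Bound}
Under a parameter value $\vartheta$, the same statistic $X$ has
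\begin{align}
\E_\vartheta[X]&=\frac{\mu_1(\vartheta)-\mu_1(\theta)}{\sqrt{\mu_2(\theta)}},\notag\\
\E_\vartheta[X^2]&=\frac{\mu_2(\vartheta)}{\mu_2(\theta)}+\big(\E_\vartheta[X]\big)^2.
\end{align}
Differentiating at $\vartheta=\theta$ with \eqref{regularity} gives
\begin{align}\label{slopes}
\cov(s,X)=a,\qquad \cov(s,X^2)=b.
\end{align}
Since $X$ has unit variance, the Cauchy-Schwarz inequality gives, for every $t\in\mathbb{R}$,
\begin{align}\label{key}
\boxed{\;\var(s-tX^2)\geq\cov(s-tX^2,X)^2.\;}
\end{align}
By \eqref{moments} and \eqref{slopes}, this says $F(\theta)-2tb+t^2d\geq(a-tc)^2$, or
\begin{align}\label{parabola}
F(\theta)\geq a^2+2t\gamma-t^2\delta,
\end{align}
where $\gamma=b-ac$ and $\delta=d-c^2$. The right-hand side is thus bounded above in $t$, which forces either $\delta>0$ or $\delta=\gamma=0$. Its maximum, taken at $t=\gamma/\delta$ or $t=0$ respectively, yields
\begin{align}\label{closed}
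F(\theta)\geq L=
\begin{cases}
a^2+\gamma^2/\delta, & \delta>0,\\
a^2, & \delta=0.
\end{cases}
\end{align}
This is the four-moment bound in closed form. It remains to match it with the parametrization by $\beta$.

\subsection{Identification with the Optimized Bound}
With $u=1+\beta c$ we have
\begin{align}\label{split}
a+\beta b=au+\beta\gamma,\qquad D(\beta)=u^2+\beta^2\delta.
\end{align}
If $\delta=\gamma=0$, then $bc=ad$, and $h(\beta)=a^2=L$ wherever $h$ is defined. If $\delta>0$, then $D(\beta)>0$ for all $\beta$, and multiplying out gives
\begin{align}\label{gap}
L-h(\beta)=\frac{(\gamma u-a\beta\delta)^2}{\delta D(\beta)}
=\frac{\big(\gamma+\beta(bc-ad)\big)^2}{\delta D(\beta)}.
\end{align}
This is nonnegative. For $bc\neq ad$ it vanishes exactly at the point \eqref{beta:star}, and for $bc=ad$ it tends to zero as $|\beta|\to\infty$. Hence $S(\theta)=L$ in every case, which proves \eqref{bound:four} and \eqref{beta:star}.

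\subsection{Positiveness and Tightness of the Bound}\label{sec:tight}
We found $\delta\geq0$, which is Pearson's inequality $\bar{\mu}_4\geq\bar{\mu}_3^2+1$. So $D(\beta)\geq0$ by \eqref{split} and $S(\theta)\geq a^2\geq0$ by \eqref{closed}. This completes the proof of the result of \cite{Stein17}.

The case of equality can be read off as well. We have $F(\theta)=S(\theta)$ precisely when \eqref{key} is an equality for some $t$, that is, when some $s-tX^2$ is almost surely affine in $X$. Consequently, \emph{the bound is tight if and only if the score is almost surely a polynomial of degree at most two in the output}, in agreement with the expansion in \cite{Carron11}.

\subsection{Relation to Earlier Derivations}
The shift in \eqref{key} has a statistical meaning. For a bounded output, let $x(z)$ be the value of $X$ at $Z=z$ and consider the tilted system
\begin{align}
p_t(z;\vartheta)\propto p(z;\vartheta)\,{\rm e}^{-t(\vartheta-\theta)x^2(z)}.
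\end{align}
At $\vartheta=\theta$ it has the original output distribution and the score $s-t(X^2-1)$. Thus \eqref{key} is the two-moment bound \eqref{bound:two} for the tilted system, and the four-moment bound follows from the very inequality that it improves.

For comparison, the route through Bessel's inequality first constructs the polynomial $X^2-cX-1$. One then verifies that it is orthogonal to $1$ and $X$, computes its norm and its correlation with the score, and normalizes it. The matrix route uses a Schur complement and inverts the covariance matrix of $(X,X^2)$. Both divide by $\delta$, so that the case $\delta=0$ must be set aside beforehand. None of these steps occurs in \eqref{key}. Its two sides are given directly by \eqref{moments} and \eqref{slopes}, and $\gamma$ and $\delta$ emerge as coefficients.

The saving lies in the steps and the tools, not in the underlying fact. Like the earlier derivations, \eqref{key} expresses that the covariance matrix of $(s,X,X^2)$ is positive semidefinite, and at the optimal $t$ its slack equals the remainder in Bessel's inequality. Inserting a free multiplier is the textbook device from the proof of the Cauchy-Schwarz inequality. For three general random variables it gives the classical bound on a partial correlation; see \cite{Scarlatti26} for related Gram matrix inequalities. Also, with the score deleted, \eqref{key} is a known proof of Pearson's inequality \cite{Pinelis11}.

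\section{Special Cases of the Bound}
For $\delta>0$, the three simplified forms in \cite[Sec.~III]{Stein17} follow from \eqref{closed} without evaluating $\beta^\star$:
\begin{align}
S(\theta)&=b^2/\delta &&\text{(constant mean, $a=0$)},\\
S(\theta)&=a^2d/\delta &&\text{(constant variance, $b=0$)},\\
S(\theta)&=a^2+b^2/d &&\text{(zero skewness, $c=0$)}.
\end{align}

\section{Approximation Quality}
By Section~\ref{sec:tight}, tightness can be decided without calculating any moments.

\subsection{Continuous Outputs}
The score of a Gaussian model with parameter-dependent mean and variance has degree at most two in $z$, and that of an exponential distribution is affine. Both therefore have $S(\theta)=F(\theta)$. A zero-mean Laplace model with scale $\nu(\theta)$ has the score $(\nu'/\nu)(|z|/\nu-1)$, so the bound is strict whenever $\nu'\neq0$. Indeed, $a=c=0$, $b=2\nu'/\nu$ and $d=5$ give $S(\theta)=\frac{4}{5}(\nu'/\nu)^2=\frac{4}{5}F(\theta)$. Here no finite $\beta$ is optimal, but \eqref{closed} applies unchanged.

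\subsection{Discrete Outputs}
The Poisson score is affine in $z$, so the bound is tight. On an alphabet with two or three letters, every function agrees with a polynomial of degree at most two. Hence $S(\theta)=F(\theta)$ for all binary and ternary outputs. For a binary output, $X^2$ is affine in $X$ and $\delta=0$. Then \eqref{beta:star} takes the form $0/0$, while \eqref{closed} gives $S(\theta)=a^2$.

\section{Application to Minimum Fisher Information}
No larger bound can be formed from the same data. To see this, prescribe at one parameter value $\theta$ any numbers $\mu_1$, $\mu_2>0$, $a$, $b$, $c$, $d$ with $\delta>0$. We follow the standard idea of a least favorable model with finite support \cite{Chamberlain87}.

Put $m=1+\delta$. The roots of $v^2=cv+m$ have opposite signs, so they support a zero-mean random variable $V$. From $V^2=cV+m$, its second, third and fourth moments are $m$, $cm$ and $(c^2+m)m$. Let $X$ be drawn as $V$ with probability $1/m$ and be zero otherwise. Its first four moments are then $0$, $1$, $c$ and $d+1$. Let $p(z)$ be the mass function of $Z=\mu_1+\sqrt{\mu_2}X$, and define
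\begin{align}
q(x)&=ax+\frac{\gamma}{\delta}(x^2-cx-1),\\
p(z;\vartheta)&=p(z)\big(1+(\vartheta-\theta)\,q(x(z))\big).
\end{align}
As $\E[q(X)]=0$, this is a regular model for $\vartheta$ near $\theta$, with score $q(X)$ at $\theta$. Since $\cov(q(X),X)=a$ and $\cov(q(X),X^2)=ac+\gamma=b$, it has the prescribed derivatives by \eqref{slopes}. Its output is ternary, so $F(\theta)=S(\theta)$. Therefore $S(\theta)$ is the minimum Fisher information among regular systems that share these six numbers at $\theta$.

\section{Conclusion}
We have derived the four-moment bound of Stein and Nossek from one scalar covariance inequality, applied to the shifted score $s-tX^2$ and the standardized output $X$. The resulting parabola in $t$ provides the closed form of the bound, its nonnegativity, the singular case and the condition for equality. One algebraic identity then recovers the optimal weight $\beta^\star$ and its uniqueness.

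\end{document}
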